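# A Counting Proof of In-distribution Generalization for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional networks (GCNs) satisfy margin bounds governed by the spectral and Frobenius norms of their weights. The usual proofs combine the PAC-Bayes theorem, a derandomization lemma, a tail bound for random matrices, and a grid of priors. We give an elementary proof of the main bound of *In-distribution and Out-of-distribution Generalization for Graph Neural Networks* that needs none of these tools. Each weight matrix is approximated greedily by a short sum of rank-one matrices from a fixed finite set, and Hoeffding's inequality is applied once for each choice of sums. The resulting bound is also stronger than the original. It has explicit constants, holds for all margins simultaneously, and contains neither the node degree nor any logarithm of the depth, width, or sample size.

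## 1 INTRODUCTION

Graph convolutional networks (Kipf & Welling, 2016) classify graphs of varying size by alternating neighborhood averaging with learned linear maps and nonlinearities. A basic question is how far their test error can exceed their training margin loss. The main result (Theorem 3.1) of *In-distribution and Out-of-distribution Generalization for Graph Neural Networks*, which we call the *source paper*, bounds this gap using a complexity term linear in the maximum degree and in the width. We seek a simpler proof of that theorem. The source paper's separate results on size generalization are not treated here.

Earlier arguments for bounds of this form fall into two groups.

**PAC-Bayes Bounds.** Neyshabur et al. (2018) bound the error of feedforward ReLU networks by adding Gaussian noise to the weights. Liao et al. (2020) carry this argument over to GCNs, at the cost of a power of the degree that grows with the depth. The source paper lowers that power to one, and uses a sharp random matrix estimate to remove a logarithmic factor. Sun & Lin (2024) eliminate the degree by measuring node representations in the Frobenius norm. Theirs is the simplest earlier proof for ReLU GCNs that we know, although it retains the logarithmic factor. Ju et al. (2023) obtain degree-free bounds for smooth activations through Hessians. Yi (2026) states sharper, topology-dependent bounds by adding sensitivity matrices and anisotropic posteriors to the PAC-Bayes scheme.

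**Compression and Covering Bounds.** The closest argument to ours is that of Arora et al. (2018, Section 2.2). They truncate the singular value decomposition of each layer of a feedforward network, round the remaining parameters, and count. This recovers the bound of Neyshabur et al. up to logarithmic factors. The spectral-norm cover of Wei & Ma (2019, Lemma B.3) also loses a logarithm. These arguments therefore do not give the source theorem, whose complexity term has no multiplicative logarithm in the width.

**Our Contributions.** We prove the theorem from Hoeffding's inequality and linear algebra, using two devices. First, we approximate each layer by greedily subtracting fixed rank-one matrices. Every coefficient equals one, so there is nothing to round and no logarithm is lost. Second, we apply the union bound to the sets of samples that *some network near the approximation* misclassifies. These sets do not refer to the margin or to a separate scale parameter, so neither has to be discretized.

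The ingredients have known origins. The greedy step is the energy-decrement argument of Frieze & Kannan (1999). The covering estimate it yields is known from the entropy of Schatten classes (Hinrichs et al., 2017). Weighting a union bound by description length is the Occam argument (Blumer et al., 1987). The Frobenius-norm perturbation estimate is due to Sun & Lin (2024), and asking whether a small change in all layers causes an error is akin to the all-layer margin of Wei & Ma (2019). Our contribution is the short proof assembled from them.

## 2 BACKGROUND INFORMATION

We work in the setting of Liao et al. (2020) and of the source paper's Appendix A.1, with the following notation.

- $|\cdot|_2$ is the Euclidean norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_F$ the Frobenius norm.
- A sample is $z=(X,A,y)$. Here $A$ is the adjacency matrix of a simple undirected graph on $n$ nodes, and $n$ may vary between samples. The rows of $X\in\mathbb R^{n\times h_0}$ have norm at most $B$. The label $y$ lies in $\{1,\dots,k\}$, where $k\ge2$.
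- The weights are $w=(W_1,\dots,W_l)$ with $W_i\in\mathbb R^{h_{i-1}\times h_i}$. The widths $h_0,\dots,h_l=k$ are fixed and at most $h$.

**Graph Convolutional Networks.** Let $\tilde L=D^{-1/2}(A+I)D^{-1/2}$, where $D$ is the diagonal matrix of row sums of $A+I$. The matrix $\tilde L$ is symmetric and similar to the stochastic matrix $D^{-1}(A+I)$, so $\|\tilde L\|_2\le1$. With $\sigma$ the entrywise ReLU, the network computes

$$H_0=X,\qquad H_i=\sigma(\tilde LH_{i-1}W_i)\ \ (1\le i<l),\qquad H_l=H_{l-1}W_l,\qquad f_w(X,A)=\tfrac1n\mathbf 1^\top H_l. \tag{1}$$

The proof is unchanged if $H_l=\tilde LH_{l-1}W_l$, a variant that also appears in the source paper. The network is *homogeneous*: multiplying one $W_i$ by $t>0$ multiplies $f_w$ by $t$.

**Hoeffding's Inequality.** Let $\mathcal S$ consist of $m$ independent samples from a distribution $\mathcal D$. For a fixed event $E$, let $\mathcal S(E)$ be the fraction of the samples that lie in $E$. Hoeffding (1963) shows that for every $s>0$,

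$$\Pr\Big[\mathcal D(E)>\mathcal S(E)+\sqrt{s/(2m)}\Big]\le e^{-s}. \tag{2}$$

This is the only cited result that the proof uses.

## 3 SIMPLIFICATION OF THE IN-DISTRIBUTION BOUND

The margin of $w$ on a sample $z$ is

$$M_w(z)=f_w(X,A)[y]-\max_{j\ne y}f_w(X,A)[j].$$

The true and empirical margin losses are $L_{\mathcal D,\gamma}=\mathcal D(\{M_w\le\gamma\})$ and $L_{\mathcal S,\gamma}=\mathcal S(\{M_w\le\gamma\})$. We take every $W_i$ to be nonzero, so that the ratios below are defined. Otherwise $f_w=0$ and $L_{\mathcal S,\gamma}=1$, and there is nothing to bound.

We prove the following theorem in Appendix A.1.

**Theorem 3.1.** *Let $B>0$, $l>1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over an i.i.d. training set $\mathcal S$ of size $m$ from $\mathcal D$, every $l$-layer GCN $f_w$ and every $\gamma>0$ satisfy*

$$L_{\mathcal D,0}\le L_{\mathcal S,\gamma}+\sqrt{\frac{1536\,B^2l^2h\prod_{i=1}^l\|W_i\|_2^2\sum_{i=1}^l\big(\|W_i\|_F^2/\|W_i\|_2^2\big)}{\gamma^2m}+\frac{\ln(1/\delta)}{2m}}. \tag{3}$$

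For comparison, the source paper fixes $\gamma$ in advance and, with $d\ge1$ equal to the maximum degree plus one, obtains

$$L_{\mathcal D,0}\le L_{\mathcal S,\gamma}+\mathcal O\left(\sqrt{\frac{B^2\,\boxed{d}\,l^2\big(h+\boxed{\ln l}\big)\prod_{i=1}^l\|W_i\|_2^2\sum_{i=1}^l\big(\|W_i\|_F^2/\|W_i\|_2^2\big)+\ln\big(\boxed{m}/\delta\big)}{\gamma^2m}}\right). \tag{4}$$

Bound (3) implies (4) term by term and shows that the boxed quantities can be dropped. One convention needs comment: (4) places the confidence term over $\gamma^2$. For $\gamma\le1$, the implication holds with an absolute constant. For $\gamma>1$, the constant on the confidence term alone must absorb a factor $\gamma^2$. Some such reading of (4) is necessary, because Appendix A.2 shows that no single constant makes it true for all $\gamma$ and $\delta$.

The proof describes each network by a short *code* $c$, drawn from a countable family. Each code has an event $E_c$, fixed before the data are seen, and the code chosen for $w$ and $\gamma$ satisfies

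$$\{M_w\le0\}\ \subseteq\ E_c\ \subseteq\ \{M_w\le\gamma\}. \tag{5}$$

The generalization gap is then at most $\mathcal D(E_c)-\mathcal S(E_c)$, which (2) controls. The table shows what becomes of each step in the earlier proofs.

| Source paper; Sun & Lin (2024) | This proof |
|---|---|
| Recursions for the size and the perturbation of each layer | Replace one contraction at a time |
| Spectral-norm tail bound for Gaussian matrices | A volume comparison and a greedy subtraction |
| PAC-Bayes theorem and Gaussian KL divergence | Hoeffding's inequality and a geometric series |
| Derandomization by conditioning the posterior | The inclusions (5) |
| Grid of prior variances, with a further union bound | Not needed |

## 4 DISCUSSION

The in-distribution bound for GCNs follows from counting, with no randomization of the weights. The graph enters only through the inequality $\|\tilde L\|_2\le1$, so the proof covers every propagation matrix with that property. Likewise, ReLU may be replaced by any 1-Lipschitz, positively homogeneous entrywise activation. On one-node graphs, (3) gives the feedforward bound of Neyshabur et al. (2018) without its logarithmic factor. Like the source paper's proof, ours relies on homogeneity. It would be interesting to find an equally short argument for activations such as tanh.

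## REFERENCES

*In-distribution and Out-of-distribution Generalization for Graph Neural Networks.* Manuscript (the source paper).

S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018. arXiv:1802.05296.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

A. Hinrichs, J. Prochno, and J. Vybíral. Entropy numbers of embeddings of Schatten classes. *Journal of Functional Analysis*, 2017. arXiv:1612.08105.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

H. Ju, D. Li, A. Sharma, and H. R. Zhang. Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. *AISTATS*, 2023. arXiv:2302.04451.

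T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. arXiv:1609.02907, 2016.

R. Liao, R. Urtasun, and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. arXiv:2012.07690, 2020.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018. arXiv:1707.09564.

T. Sun and J. Lin. PAC-Bayesian adversarially robust generalization bounds for graph neural network. arXiv:2402.04038, 2024.

C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.

X. Yi. Topology-aware PAC-Bayesian generalization analysis for graph neural networks. arXiv:2604.10553, 2026.

# A MATHEMATICAL PROOFS

## A.1 PROOF OF THEOREM 3.1

### A.1.1 CHANGING ONE LAYER AT A TIME

**Lemma A.1.** *If all matrices in $v=(V_1,\dots,V_l)$ and $w=(W_1,\dots,W_l)$ have spectral norm at most $1$, then for every sample $z$,*

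$$|M_v(z)-M_w(z)|\le2B\sum_{i=1}^l\|V_i-W_i\|_2.$$

*Proof.* By the triangle inequality, we may assume that $v$ and $w$ differ only in layer $i$. Every layer in (1) maps $0$ to $0$ and is 1-Lipschitz in the Frobenius norm. Hence the common input to layer $i$ has norm at most $\|X\|_F\le B\sqrt n$. The two outputs of that layer then differ by at most $B\sqrt n\,\|V_i-W_i\|_2$, and later layers do not increase this distance. Since $|\frac1n\mathbf 1^\top H|_2\le\|H\|_F/\sqrt n$, each coordinate of the network output changes by at most $B\|V_i-W_i\|_2$. The margin changes by at most twice that amount. $\square$

### A.1.2 GREEDY APPROXIMATION OF A WEIGHT MATRIX

**Lemma A.2.** *For $a,b\le h$, there is a set of at most $9^h$ matrices in $\mathbb R^{a\times b}$, called atoms, such that every $W\in\mathbb R^{a\times b}$ is within spectral distance $4$ of a sum of at most $\|W\|_F^2$ atoms, with repetition allowed.*

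*Proof.* Consider a set of unit vectors in $\mathbb R^a$ with pairwise distances greater than $1$. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so by volume the set has at most $3^a$ members. Let $N_a$ be a maximal such set. Every unit vector is within distance $1$ of a member of $N_a$, and so has inner product at least $1/2$ with it. Define $N_b$ in the same way. The atoms are the matrices $pq^\top$ with $p\in N_a$ and $q\in N_b$.

Suppose $\|R\|_2>4$, and take a unit vector $x$ with $|R^\top x|_2>4$. Some $q\in N_b$ has $x^\top Rq>2$, so $|Rq|_2>2$. In turn, some $p\in N_a$ has $p^\top Rq>1$. Therefore

$$\|R-pq^\top\|_F^2=\|R\|_F^2-2p^\top Rq+1<\|R\|_F^2-1.$$

Start from $R=W$ and subtract such atoms while $\|R\|_2>4$. Since $\|R\|_F^2$ is nonnegative, the process stops after at most $\|W\|_F^2$ steps. $\square$

### A.1.3 THE UNION BOUND

Fix a set of atoms for each layer. A *code* $c$ consists of one nonempty finite list of atoms per layer. Let $C_i$ be the sum of the $i$-th list, and let $|c|$ be the total length of the lists. Define

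$$E_c=\big\{z:\ M_v(z)\le0\text{ for some }v\text{ with }\|V_i-C_i\|_2\le4\text{ for all }i\big\}.$$

Because $v$ ranges over a compact set, $E_c$ is closed in $X$ for each $(A,y)$, and hence measurable. Since $9e^{-3}<1/2$,

$$\sum_c e^{-3h|c|}\le\Big(\sum_{t\ge1}(9e^{-3})^{ht}\Big)^l\le1.$$

Apply (2) to each $E_c$ with $s=3h|c|+\ln(1/\delta)$. The failure probabilities sum to at most $\delta$, so with probability at least $1-\delta$,

$$\mathcal D(E_c)\le\mathcal S(E_c)+\sqrt{\frac{3h|c|+\ln(1/\delta)}{2m}}\qquad\text{for every code }c. \tag{6}$$

### A.1.4 SELECTING THE CODE

Assume (6), and take any $w$ and $\gamma>0$. Set

$$\Pi=\prod_{i=1}^l\|W_i\|_2,\qquad\bar W_i=\frac{W_i}{\|W_i\|_2},\qquad\lambda=\frac{32\,lB\,\Pi}{\gamma}.$$

By homogeneity, $M_w=\Pi M_{\bar w}$. Lemma A.1, applied to $\bar w$ and the zero network, gives $M_w\le2B\Pi$. If $\gamma\ge2B\Pi$, then $L_{\mathcal S,\gamma}=1$ and (3) holds. We may therefore assume $\gamma<2B\Pi$, so that $\lambda>4$.

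Apply Lemma A.2 to each matrix $\lambda\bar W_i$. The resulting lists are nonempty because $\|\lambda\bar W_i\|_2>4$. They form a code $c$ with

$$\|\lambda\bar W_i-C_i\|_2\le4\ \text{ for all }i,\qquad|c|\le\lambda^2\sum_{i=1}^l\frac{\|W_i\|_F^2}{\|W_i\|_2^2}. \tag{7}$$

We now check the two inclusions in (5). If $M_w(z)\le0$, then $v=\lambda\bar w$ witnesses $z\in E_c$, by homogeneity and (7).

For the second inclusion, let $v$ witness $z\in E_c$. Then $\|V_i-\lambda\bar W_i\|_2\le8$ for all $i$. The rescaled network $v'=v/(\lambda+8)$ therefore satisfies

$$\|V_i'\|_2\le1,\qquad\|V_i'-\bar W_i\|_2=\frac{\|(V_i-\lambda\bar W_i)-8\bar W_i\|_2}{\lambda+8}\le\frac{16}{\lambda}.$$

By homogeneity, $M_{v'}(z)\le0$. Lemma A.1 then gives

$$M_w(z)=\Pi M_{\bar w}(z)\le\Pi\cdot2Bl\cdot\frac{16}{\lambda}=\gamma.$$

This proves (5), so $L_{\mathcal D,0}\le\mathcal D(E_c)$ and $\mathcal S(E_c)\le L_{\mathcal S,\gamma}$. Substituting the length bound from (7) into (6) yields (3), since $3\cdot32^2/2=1536$. $\square$

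## A.2 THE CONFIDENCE TERM AT LARGE MARGINS

This example is not part of the proof. It justifies the reading of (4) given in Section 3.

Take a one-node graph with $X=1$ and a label uniform on $\{1,2\}$. Let $l=2$, $W_1=1$ and $W_2=(2\gamma,0)$, so that $B=d=1$, $h=2$ and $L_{\mathcal D,0}=1/2$. With probability $2^{-m}$ every training label equals $1$, and then $L_{\mathcal S,\gamma}=0$.

Choose $\delta=2^{-m-1}$ and $\gamma=\sqrt m$. The square root in (4) is then $\mathcal O(m^{-1/2})$, while the gap equals $1/2$ with probability greater than $\delta$. Hence (4) cannot hold with one constant for all $\gamma$ and $\delta$. Bound (3) does hold uniformly, and its confidence term is not divided by $\gamma^2$.
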